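# A Short Proof of the Error Bound for Relaxed Hybrid Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guestrin, Hauskrecht and Kveton bound the error of the value function obtained from a hybrid approximate linear program when only some of its constraints are enforced. We give a self-contained proof of their theorem, with the same constants, from two one-line chains of inequalities. The main observation is that every function in a certain band above the optimal value function is feasible. This replaces the Bellman residual estimates of earlier proofs and explains the constant in the bound. The argument never uses the solution of the unrelaxed program, and it needs the Lyapunov inequality only at the enforced constraints. We also show by example that neither constant can be lowered in general.

## 1 Introduction

Markov decision processes (MDPs) with both discrete and continuous variables can rarely be solved exactly. Approximate linear programming, due to Schweitzer and Seidmann [8], looks for a value function in the span of a few basis functions. Guestrin *et al.* [4] call its hybrid version HALP. Since the HALP has infinitely many constraints, they solve a relaxation, the $\varepsilon$-HALP, which keeps those on a grid. Their main result [4, Theorem 1] bounds the error of this relaxation in terms of its constraint violation and the best approximation available in the span.

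Their proof has two stages. One compares the relaxed solution with the solution of the complete HALP; it reappears in Kveton *et al.* [5]. The other bounds the error of the complete HALP, for which [4] refers to the argument of de Farias and Van Roy [2]. That argument establishes a Lipschitz estimate for the Bellman operator, deduces a bound on the Bellman residual of a good approximation, and estimates how the residual changes when a multiple of a Lyapunov function is added. It then identifies the program with a weighted $\mathcal L_1$ projection and applies the triangle inequality. Taylor *et al.* [9] and Beuchat *et al.* [1] adapt this outline to regularized and iterated programs. Lakshminarayanan *et al.* [6] analyze other relaxations, with a different error term.

In this paper, we show that the three operator estimates can be replaced by a single observation. If $V^*$ is the optimal value function and $L$ is a Lyapunov function with contraction factor $\kappa$, then *every* function between $V^*+\kappa cL$ and $V^*+cL$ is feasible. This band has width $(1-\kappa)cL$. An approximation with error at most $eL$ can therefore be shifted into it when $(1-\kappa)c=2e$, which accounts for the factor $2/(1-\kappa)$. Comparing the relaxed solution directly with the shifted function then removes the complete HALP, and the projection step, from the proof.

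The other ingredients are known. The shifted function is the one used by de Farias and Van Roy [2]; what changes is the proof that it is feasible. Proposition 2 below is a standard fact of dynamic programming [7], which we prove in full. Paying twice for the amount by which a solution falls below $V^*$ is the device of [4, Proposition 2]. Desai *et al.* [3, Theorem 1] combine this device with a direct comparison like ours, for their smoothed program in the unweighted max-norm.

## 2 Hybrid MDPs

We use the model of [4]. Its factored structure matters for computation but plays no part in the bound, so we do not assume it.

**States and actions:** A state $\mathbf x=(\mathbf x_D,\mathbf x_C)$ and an action $\mathbf a$ may have discrete and continuous components. Inequalities between functions are pointwise, and a function of $\mathbf x$ is also regarded as a function of $(\mathbf x,\mathbf a)$.

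**Transitions:** The expected value of a function $V$ at the next state is

$$(PV)(\mathbf x,\mathbf a)=\sum_{\mathbf x'_D}\int_{\mathbf x'_C}p(\mathbf x'\mid\mathbf x,\mathbf a)\,V(\mathbf x')\,d\mathbf x'_C .$$

We use only that $P$ is linear, preserves inequalities, and fixes constants.

**Value function:** For a reward $R(\mathbf x,\mathbf a)$ and a discount factor $\gamma\in[0,1)$, the optimal value function satisfies the Bellman equation

$$V^*(\mathbf x)=\sup_{\mathbf a}\,(R+\gamma PV^*)(\mathbf x,\mathbf a).\tag{1}$$

**Basis functions:** For basis functions $f_1,\dots,f_k$ and weights $\mathbf w$, write $H\mathbf w=\sum_i w_if_i$. The functions $R$, $V^*$ and $f_i$ are bounded and measurable. This is the setting of [4], where rewards are bounded and each $f_i$ is a polynomial on a unit cube times a function on a finite set. A remark in Section 4 covers unbounded functions.

## 3 Relaxed HALP

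### 3.1 Formulation

Let $\psi$ be a probability density on states, and write $\psi^\intercal V$ for the expectation of $V$ under $\psi$. For a set $\mathcal C$ of state-action pairs, the *relaxed HALP* is

$$\begin{aligned}\text{minimize}_{\mathbf w}\quad&\psi^\intercal H\mathbf w\\ \text{subject to:}\quad&R+\gamma PH\mathbf w\le H\mathbf w\quad\text{on }\mathcal C.\end{aligned}\tag{2}$$

In the notation of [4], the coefficients are $\alpha_i=\psi^\intercal f_i$ and $F_i=f_i-\gamma Pf_i$. The complete HALP takes $\mathcal C$ to be all pairs. The $\varepsilon$-HALP takes the pairs whose continuous components lie on the $\varepsilon$-grid.

**Definition 1** *For $\delta\ge0$, the weights $\mathbf w$ are $\delta$-infeasible if $R+\gamma PH\mathbf w\le H\mathbf w+\delta$ at every state-action pair.*

### 3.2 Lyapunov functions

**Definition 2** *A Lyapunov function with contraction factor $\kappa\in(0,1)$ is a strictly positive function $L$ in the span of the basis functions such that*

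$$\gamma PL\le\kappa L\quad\text{on }\mathcal C.\tag{3}$$

The usual definition [2, 5] requires (3) at all state-action pairs, so any function satisfying it also satisfies ours. In [4] the inequality is written for a transition model $P_\pi$, with no quantifier on the policy $\pi$. The journal version [5] takes the supremum over actions. Section 5.1 shows that the theorem would be false if the inequality were required only for one policy, even an optimal one.

Errors are measured in the norms

$$\|V\|_{1,\psi}=\psi^\intercal|V|,\qquad\|V\|_{\infty,1/L}=\sup_{\mathbf x}\frac{|V(\mathbf x)|}{L(\mathbf x)}.$$

## 4 Bound on the error of the relaxed HALP

We begin with the band of feasible functions.

**Proposition 1** *Let $L$ be a Lyapunov function with contraction factor $\kappa$, and let $c\ge0$. If a measurable function $U$ satisfies $V^*+\kappa cL\le U\le V^*+cL$, then $R+\gamma PU\le U$ on $\mathcal C$.*

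**Proof:** Use the upper bound on $U$, then (1) and (3), and then the lower bound on $U$:

$$R+\gamma PU\;\le\;R+\gamma PV^*+c\,\gamma PL\;\le\;V^*+\kappa cL\;\le\;U.\qquad\blacksquare$$

Next, a nearly feasible function cannot fall far below $V^*$.

**Proposition 2** *If $\widehat{\mathbf w}$ is $\delta$-infeasible, then $V^*-H\widehat{\mathbf w}\le\delta/(1-\gamma)$.*

**Proof:** Let $m=\sup_{\mathbf x}(V^*-H\widehat{\mathbf w})(\mathbf x)$, which is finite. At every state-action pair,

$$R+\gamma PV^*\;\le\;R+\gamma PH\widehat{\mathbf w}+\gamma m\;\le\;H\widehat{\mathbf w}+\delta+\gamma m.$$

Taking the supremum over actions and using (1) gives $V^*-H\widehat{\mathbf w}\le\delta+\gamma m$. Hence $m\le\delta+\gamma m$. ∎

These two facts give the theorem of Guestrin *et al.* for every set $\mathcal C$, and in particular for the $\varepsilon$-HALP.

**Theorem 1** *Suppose that $\widehat{\mathbf w}$ is optimal in (2) and $\delta$-infeasible. For every Lyapunov function $L$ with contraction factor $\kappa$,*

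$$\|V^*-H\widehat{\mathbf w}\|_{1,\psi}\le\frac{2\delta}{1-\gamma}+\frac{2\,\psi^\intercal L}{1-\kappa}\,\inf_{\mathbf w}\|V^*-H\mathbf w\|_{\infty,1/L}.$$

**Proof:** Take any $\mathbf w$ for which $e=\|V^*-H\mathbf w\|_{\infty,1/L}$ is finite; if there is none, the bound is trivial. Set

$$c=\frac{2e}{1-\kappa},\qquad U=H\mathbf w+(c-e)L.$$

The function $U$ is in the span of the basis functions, and $U-V^*$ lies between $(c-2e)L=\kappa cL$ and $cL$. By Proposition 1, its weights are feasible in (2). Optimality of $\widehat{\mathbf w}$ therefore gives

$$\psi^\intercal(H\widehat{\mathbf w}-V^*)\le\psi^\intercal(U-V^*)\le c\,\psi^\intercal L.$$

Apply the identity $|z|=z+2\max(-z,0)$ to $z=H\widehat{\mathbf w}-V^*$, and bound the last term by Proposition 2:

$$\|V^*-H\widehat{\mathbf w}\|_{1,\psi}\le\psi^\intercal(H\widehat{\mathbf w}-V^*)+\frac{2\delta}{1-\gamma}\le\frac{2e\,\psi^\intercal L}{1-\kappa}+\frac{2\delta}{1-\gamma}.$$

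Now take the infimum over $\mathbf w$. ∎

The bound for the complete HALP [4, Proposition 1], on which the original proof rests, is the special case in which $\mathcal C$ contains all pairs and $\delta=0$.

**Unbounded functions:** Boundedness served only to make the expectations and the number $m$ finite. If the expectations are finite and (3) holds at all pairs, it is enough that $V^*-H\widehat{\mathbf w}$ be at most some multiple of $L$. To see this, put $d=\delta/(1-\gamma)$ and let $m\ge0$ be the least number with $V^*-H\widehat{\mathbf w}\le d+mL$. The chain in Proposition 2 now gives $V^*-H\widehat{\mathbf w}\le\delta+\gamma d+\kappa mL=d+\kappa mL$. Thus $m=0$, and the rest of the proof is unchanged.

## 5 Examples

The proof above does not depend on this section. The two examples examine the Lyapunov hypothesis and the constants.

### 5.1 One policy is not enough

Consider three states, with functions written as triples, and let $\gamma=1/2$. The action *stay* keeps the current state, and the action *jump* moves to state 2. Under both actions the reward is $(0,-1,1)$. Then $V^*=(0,-2,2)$, and always staying is optimal.

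Let the basis functions be $1$ and $L=(1,100,100)$, and let $\psi=(0.98,0.01,0.01)$. Under the optimal policy, $L$ satisfies the Lyapunov inequality with $\kappa=1/2$. Keep all constraints, so that $\delta=0$. Taking $\mathbf w=0$ shows that the right side of Theorem 1 would be at most $4\cdot2.98\cdot0.02<0.24$.

However, every $V$ in the span has $V_2=V_3$. Staying in state 3 forces $V_3\ge2$, and jumping from state 1 forces $V_1\ge V_2/2\ge1$. The function $(1,2,2)$ is feasible, hence optimal, and its error is $1.02$. So the Lyapunov inequality for an optimal policy alone does not imply the bound.

### 5.2 Sharpness of the constants

Fix $\gamma\in(0,1)$, numbers $\delta,e>0$ and $\eta\in(0,1/2)$, and put $d=\delta/(1-\gamma)$. Take the state space $[0,1]$, one action, and uniform $\psi$. Partition $[0,1]$ into sets $S_1,S_2,S_3$ of measures $\eta,\eta,1-2\eta$, with the $\varepsilon$-grid contained in $S_1$. From $S_1\cup S_2$ the next state is uniform on $S_2$, and from $S_3$ it is uniform on $S_3$. Functions that are constant on each set are written as triples. For $t>0$, let

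$$R=(0,\,-(1-\gamma)t,\,\delta),\qquad\text{so that}\qquad V^*=(-\gamma t,\,-t,\,d).$$

Let the basis functions span the plane of triples with

$$V_1-\gamma V_2=(1-\gamma)\,\psi^\intercal V.$$

This plane contains $L=1$, a Lyapunov function with $\kappa=\gamma$. On the plane, every grid constraint reads $\psi^\intercal V\ge0$. Hence $\widehat{\mathbf w}=0$ is optimal for the $\varepsilon$-HALP, and it is $\delta$-infeasible because $R\le\delta$.

Since $-\psi^\intercal V^*=\eta(1+\gamma)t-(1-2\eta)d$, we can choose $t>0$ so that

$$-\psi^\intercal V^*=\frac{2e}{1-\gamma}-2\eta e.$$

Substitution shows that $V^*+e\,(-1,1,1)$ then lies in the plane, so the best max-norm approximation error is at most $e$. On the other hand,

$$\|V^*-H\widehat{\mathbf w}\|_{1,\psi}=-\psi^\intercal V^*+2(1-2\eta)d=\frac{2\delta}{1-\gamma}+\frac{2e}{1-\gamma}-2\eta(e+2d).$$

Letting $\eta\to0$ shows that, over the models of Section 2, neither factor 2 in Theorem 1 can be reduced.

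## 6 Conclusions

The error bound for the $\varepsilon$-HALP follows from two one-sided estimates. A band of feasible functions limits how far the solution exceeds $V^*$ on average, and near feasibility limits how far it falls below $V^*$ at any state. Each estimate takes one application of the Bellman equation. Since the proof does not pass through the complete HALP, the Lyapunov inequality is needed only where constraints are enforced. For the $\varepsilon$-HALP, these are finitely many state-action pairs.
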